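# Direct effects and the number of controls needed to estimate them from matched case-control data

Claude

*Autonomous unpublished manuscript*

Matched case-control studies are used to ask whether a genetic variant acts on a disease other than through an intermediate phenotype. The G-estimator of Berzuini and colleagues needs one control per case, but assumes that the mediator has the same effect in every matching stratum. We ask how many controls it takes to replace this assumption. The exposure and mediator are binary, and a mediator-outcome confounder, possibly affected by the exposure, has $d\ge2$ levels. Each of $n$ cases has $k$ controls drawn from the population of its own stratum, and the strata share only their direct relative risk. We show that this relative risk is identified if and only if $k\ge 2d+1$. Under overlap and bounded relative risks, the worst-case ambiguity left by unlimited data has order $\min(1,d/k^2)$. The minimax error has order $\min\{1,n^{-1/2}+d/(k\ell)\}$, where $\ell=\min(k,\lceil\log n\rceil)$. Both upper bounds come from an explicit estimator of Mantel–Haenszel type. The lower bounds require $d$ to exceed a constant multiple of $k$ and of $\ell$, respectively. They hold even when the mediator effect takes only two known values.

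## 1 Introduction

A variant associated with a disease is often also associated with one of its risk factors, and one then wants to know whether the risk factor carries the whole effect. Berzuini *et al.* [1], extending Vansteelandt [2], showed how to answer this from matched case-control pairs, even when a confounder of the mediator and the outcome is itself affected by the exposure. They reweight each case so as to remove the effect of the mediator, using one coefficient for all matching strata. Later treatments of mediation under case-control sampling also use regression models with shared coefficients [3, 4].

No causal diagram implies that the mediator acts equally in all strata. Without that assumption, each matched set must carry its own information about the mediator, and this gives the controls a new role. For a total effect, extra controls only reduce variance, and little is gained beyond about four [5]. We find that for a direct effect they determine what can be learned at all. If the confounder has $d$ levels, exact identification takes $2d+1$ controls per case. Under boundedness conditions, and as $d$ grows, the worst-case ambiguity vanishes exactly when the number of controls grows faster than $\sqrt d$. We also determine when $n$ sets allow uniformly consistent estimation.

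The closest quantitative results concern a single population with a $d$-level confounder. From $N$ subjects, the average treatment effect has minimax error of order $N^{-1/2}+d/(N\log N)$ when $d\lesssim N\log N$. The lower bound is due to Zeng *et al.* [6], and a matching estimator is reported by Tan and Syrgkanis [7]. That effect is always identified. We have many populations, each seen only $k+1$ times, and identification itself is at issue. Moreover, the effect must be *exactly* the same in all of them, and the usual product priors violate this constraint.

Several tools are borrowed. Polynomial approximation and moment matching are used as in [6, 8, 9]. A change of regime at $k\approx\log n$ also occurs in the estimation of binomial mixtures [10, 11]. Polynomial moment conditions and Chebyshev bounds appear in fixed-effects panel models [12, 13, 14]. To our knowledge, the thresholds and rates below are new.

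## 2 Motivating study

The study analysed in [1] has 1838 cases of early myocardial infarction, each matched to one control on sex, area of origin and profession. The exposure $X$ is a genotype in the FTO gene, and the mediator $M$ is body mass. Exercise and drinking, denoted by $Z$, influence body mass. They may also be influenced by the genotype and share unobserved causes with the disease $Y$. Adjusting for $Z$ by regression can therefore introduce bias, and so can ignoring it.

The reported direct relative risk is 0.72. It is obtained by solving the sample version of

$$E\{(X^{\rm case}-X^{\rm control})\exp(-\psi X^{\rm case}-\gamma M^{\rm case})\}=0, \tag{1}$$

where $\psi$ is the log direct relative risk and $\gamma$ is the common log relative risk for the mediator. We wish to know what design would support such a finding if $\gamma$ differed between strata.

## 3 Controlled direct effects within strata

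Let $X,M\in\{0,1\}$ and $Z\in\{1,\dots,d\}$, with $d\ge2$. Call $v=(x,z,m)$ a *cell*. A *stratum* is described by positive cell probabilities $q_v$ and positive disease risks $\rho_v$. Its cases have distribution $p_v\propto q_v\rho_v$. Only ratios of risks within a stratum matter, so we leave their scale free. A subscript $+$ denotes summation, and $q(\cdot)$ and $q(\cdot\mid\cdot)$ denote marginal and conditional probabilities.

Under the diagram in Figure 1 of [1], the G-computation formula [15] gives the risk in the stratum when $X$ and $M$ are set by intervention:

$$R_x(m)=\sum_z q(z\mid x)\,\rho_{xzm}.$$

We assume that every stratum satisfies

$$R_1(m)=e^{\psi}R_0(m),\qquad m=0,1. \tag{2}$$

If the exposure acts only through the mediator, (2) holds automatically with $\psi=0$.

A *population* is a probability distribution over strata. A matched set is obtained by drawing a stratum and then, independently, one case from $p$ and $k$ controls from $q$. This is exact when controls are sampled from the whole stratum. For disease-free controls it is the rare disease approximation used in [1]. We observe the cells of the subjects in $n$ independent sets and nothing else about their strata, as in neighbourhood matching.

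We consider three nested models.

* $\mathcal M$ contains all populations satisfying (2) for some $\psi$.
* $\mathcal M_\Gamma$ also requires, in every stratum,
$$q(x)\ge1/\Gamma,\qquad q(m\mid x,z)\ge1/\Gamma,\qquad 1/\Gamma\le p_v/q_v\le\Gamma. \tag{3}$$
* $\mathcal M^*$ further requires each stratum to have risks $\rho_{xzm}=r_{xz}e^{\gamma m}$, where $r$ may depend on the stratum and $\gamma$ is one of two known numbers $\gamma_0\ne\gamma_1$.

Throughout, $\Gamma>\max(3,e^{|\gamma_0|},e^{|\gamma_1|})$ is fixed. The two slopes may be arbitrarily close. If they were equal, (2) would imply (1), and pairs would suffice for every $d$.

**EXAMPLE 1:** let $d=2$. In a first population, $q$ is uniform and $\rho_{xzm}=(3/4)^x$ in all strata. The direct relative risk is $3/4$.

In a second population, $X$ and an unobserved $U\in\{1,2\}$ are independent fair coins, and risk depends only on $U$ and $M$. In half of the strata, the risks at $M=0,1$ are $(1/2,3/2)$ when $U=1$ and $(3/2,1/2)$ when $U=2$. In the other half, the two values of $U$ are interchanged. Unexposed subjects receive $Z$ and $M$ from independent fair coins. Exposed subjects have $Z=U$, and take the mediator level that is safer for their $Z$ with probability $3/4$. Here the exposure acts only through the mediator.

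In every stratum of both populations, $q_v\rho_v$ is $4/32$ in unexposed cells and $3/32$ in exposed cells. Averaged over strata, a control is uniform in both. The two populations therefore give the same distribution of matched pairs, and (1) returns $3/4$ in each.

## 4 Identification from matched sets

Let $N_{xzm}$ count the controls of a set in cell $(x,z,m)$. If the case is in cell $(x,z,0)$ for some $z$, put

$$V_x=N_{xz+}\,(N_{1-x,++}-d)\prod_{(x',z')\ne(x,z)}N_{x'z'0},$$

and otherwise put $V_x=0$. Call a distribution of matched sets *compatible* with $\psi$ if it arises from a population in $\mathcal M$ with that effect. Volume refers to Lebesgue measure on the distributions that are symmetric in the controls.

**Theorem 1.**

*(a) If $k\ge2d+1$, then $EV_1=e^\psi EV_0>0$ throughout $\mathcal M$. Hence $\psi$ is identified.*

*(b) If $k\le2d$, then $\psi$ is not identified, even in $\mathcal M^*$. In $\mathcal M$, the distributions compatible with any given $\psi$ have positive volume, and almost all of them are compatible with an interval of values.*

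*(c) If $k=1$, every strictly positive distribution of pairs is compatible with every real $\psi$.*

The proof is in Appendix 1. Since $V_0$ and $V_1$ are bounded, the log ratio of their sample means is asymptotically normal at rate $n^{-1/2}$ in each fixed population.

**EXAMPLE 2:** with no confounder, pairs suffice whatever the mediator does, since one can compare the two kinds of exposure-discordant pair in which both members have $M=0$. A single binary confounder raises the number of controls needed from one to five.

The statistic $V_x$ vanishes unless the controls occupy at least $2d-1$ specified cells, so it can discard nearly all the data. We next ask what can be achieved at a given sample size, and with fewer controls.

## 5 Estimation from matched sets

Choose an integer $L$ with $1\le L\le k$, and let $T_L$ be the Chebyshev polynomial of degree $L$. Define

$$\Phi(y)=\frac{1-T_L(1-2y)}{2L^2y}=\sum_{j=0}^{L-1}\phi_jy^j,\qquad c_j=\phi_j\Big(\frac{k}{4L}\Big)^j\Big/\binom{k-1}{j}\quad(j<L),$$

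and let $c_j=0$ for $j\ge L$. If the case is in cell $(x,z,0)$ for some $z$, write $B=N_{xz0}$, $B'=N_{xz1}$ and $B''=N_{1-x,++}$, and put

$$U_x=\frac{B''}{k}\Big\{1+(1-c_{B+1})\frac{B'}{B+1}\Big\}. \tag{4}$$

Otherwise put $U_x=0$. With bars denoting averages over sets, the estimator is

$$\hat\psi=\log\frac{\max(\bar U_1,\Gamma^{-3})}{\max(\bar U_0,\Gamma^{-3})},$$

truncated to $[-2\log\Gamma,2\log\Gamma]$. By (3), this interval contains $\psi$.

**EXAMPLE 3:** for $L=1$, the braces in (4) equal $(B+B'+1)/(B+1)$. This is the inverse frequency of the case's mediator level among the members of the set who share its $X$ and $Z$. Thus $\hat\psi$ is a weighted Mantel–Haenszel estimator [16]. For $L=2$ we have $\Phi(y)=1-y$, and the term $B'$ is multiplied by $1+k/\{8(k-1)\}$ when no control shares the case's cell.

Define the *ambiguity* of a model as the supremum of $|\psi-\psi'|$ over pairs of its populations that give the same distribution of matched sets. For $n\ge2$, let $\ell=\min(k,\lceil\log n\rceil)$.

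**Theorem 2.** *There is a constant $C$, depending only on $\Gamma$, such that the following hold for all $k\ge1$ and $n,d\ge2$.*

*(a) The ambiguity of $\mathcal M_\Gamma$ is at most $C\min(1,d/k^2)$.*

*(b) With $L=\min(k,\lceil(\log n)/10\rceil)$,*

$$\sup_{\mathcal M_\Gamma}E|\hat\psi-\psi|\le C\min\Big\{1,\ \frac1{\sqrt n}+\frac{d}{k\ell}\Big\}.$$

The proof, in Appendix 2, uses (2) only to name the target. If the direct effect varies between strata, the same bounds hold for the logarithm of a weighted average of the stratum relative risks at $m=0$.

One might hope to do better by exploiting (2), as $V_x$ does, or by knowing the two possible mediator effects. For large $d$, neither improves the order of the error.

**Theorem 3.** *There are an absolute constant $K$ and a constant $c>0$, depending only on $(\Gamma,\gamma_0,\gamma_1)$, such that the following hold.*

*(a) If $d\ge Kk$, the ambiguity of $\mathcal M^*$ is at least $c\min(1,d/k^2)$.*

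*(b) If $d\ge K\ell$, every estimator $\tilde\psi$ satisfies*

$$\sup_{\mathcal M^*}E|\tilde\psi-\psi|\ge c\min\Big\{1,\ \frac1{\sqrt n}+\frac{d}{k\ell}\Big\}.$$

The proof is in Appendix 3. The side conditions disappear from the following consequence.

**Corollary.** *Let $d\to\infty$, in either $\mathcal M_\Gamma$ or $\mathcal M^*$. The ambiguity tends to zero if and only if $k/\sqrt d\to\infty$. If also $n\to\infty$, a uniformly consistent estimator exists if and only if*

$$\frac{k}{\max(\sqrt d,\ d/\log n)}\to\infty.$$

Sufficiency follows from Theorem 2. For necessity, suppose that $k^2/d$ stays bounded along a subsequence. Then eventually $d\ge Kk$, and Theorem 3(a) applies. If $k\ell/d$ stays bounded, so does $\ell^2/d$. Then eventually $d\ge K\ell$, and Theorem 3(b) applies.

Theorem 3(b) places no upper limit on $k$. With $k=2d+1$ the effect is identified, yet the minimax error has order $1/\log n$ as long as $\lceil\log n\rceil\le d/K$.

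## 6 Back to the motivating study

In [1], exercise has three categories and drinking has two, so $d=6$. Even if body mass were binary, identifying the direct effect in $\mathcal M$ would take thirteen controls per case. Example 1 shows that pairs alone can return a relative risk close to the reported one when the exposure acts entirely through the mediator.

This does not show that the reported effect is spurious. The study also has a resource that our sampling model excludes, because its matching variables are discrete and recorded. Pairs with identical sex, area and profession can be merged. In a group of at least thirteen pairs, each case has enough controls for Theorem 1(a), and (4) can be computed in smaller groups. If selection depends only on disease status and the matching variables, this gives a check on the finding that uses no model for the effect of body mass. We have not analysed the individual data.

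## 7 Discussion

We have measured how many controls it takes to replace the assumption of a common mediator effect. More matched sets are a weak substitute for larger ones. In the term $d/(k\ell)$, the number of sets enters only through its logarithm, and it stops helping once $\log n$ reaches $k$.

The bounds describe worst cases, and their constants are too crude for sample size calculations. The lower bounds let the risks $r_{xz}$ and the distribution $q$ vary between strata. Equation (1) allows both, but the logistic model used in [1] to estimate $\gamma$ restricts $r_{xz}$, and such restrictions may reduce the number of controls needed.

We have not determined the order of the ambiguity for $d/K<k\le2d$, or the minimax rate for $d<K\ell$. Disease-free controls for a common disease also need a separate treatment.

## Appendix 1: Identification

We first give a device for moving examples into $\mathcal M^*$. Put $b_m=e^{\gamma_0m}+e^{\gamma_1m}$.

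**Lemma 1.** *There is $\varepsilon\in(0,1/2]$, depending only on $(\Gamma,\gamma_0,\gamma_1)$, with the following property. Suppose a stratum satisfies (2) and the first two bounds in (3), and $\rho_{xzm}\propto b_m(1+\eta_{xzm})$ with all $|\eta_{xzm}|\le\varepsilon$. Then its distribution of matched sets arises from a population in $\mathcal M^*$ with the same $\psi$.*

*Proof.* Since $\gamma_0\neq\gamma_1$, we can solve

$$b_m(1+\eta_{xzm})=r^0_{xz}e^{\gamma_0m}+r^1_{xz}e^{\gamma_1m},\qquad m=0,1.$$

Each array $r^j$ is a linear combination of the arrays $\rho_{\cdot\cdot0}$ and $\rho_{\cdot\cdot1}$. As (2) is linear in the risks, the risks $r^j_{xz}e^{\gamma_jm}$ satisfy it with the same $q$.

Also $r^j_{xz}\to1$ uniformly as $\varepsilon\to0$. For small $\varepsilon$, each of the two risk arrays is therefore positive, with ratio of largest to smallest entry at most $\Gamma$. This gives (3). Finally, $p$ is a convex combination of the two resulting case distributions, and $q$ is unchanged. ∎

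**Proof of Theorem 1(a).** Let the case be in $(x,z,0)$. Then $V_x$ counts the ordered choices of $2d+1$ distinct controls consisting of one from each cell $(x',z',0)$ with $(x',z')\ne(x,z)$, one with $(X,Z)=(x,z)$, and one more with $X=1-x$. Its mean in a stratum is therefore

$$\frac{k!}{(k-2d-1)!}\;q(0)q(1)\Big(\prod_{x',z'}q_{x'z'0}\Big)\sum_zq(z\mid x)\frac{p_{xz0}}{q_{xz0}}.$$

This is $R_x(0)$ times a positive factor that does not depend on $x$. Apply (2) and average over strata. ∎

**Proof of Theorem 1(b).** Consider a family of strata in which $q$ ranges over a nonempty open subset of the simplex and, for each $q$, $\rho$ ranges over a nonempty open subset of the solution space of (2). We claim that their distributions of matched sets lie in no proper affine subspace of the distributions symmetric in the controls.

Otherwise some nonzero function $f(v;v_1,\dots,v_k)$, symmetric in $v_1,\dots,v_k$, has mean zero in all these strata. Thus

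$$\sum_vq_v\rho_vF_v(q)=0,\qquad F_v(q)=\sum_{v_1,\dots,v_k}f(v;v_1,\dots,v_k)\prod_iq_{v_i}.$$

The $F_v$ are homogeneous polynomials of degree $k$, not all zero. By linearity, the equation extends to every real solution $\rho$ of (2). Take $\rho_{1zm}=e^\psi/q(z\mid1)$, $\rho_{0z'm}=1/q(z'\mid0)$, and all other entries zero. This gives

$$e^\psi F_{1zm}\frac{q_{1zm}\,q_{1++}}{q_{1z+}}=-F_{0z'm}\frac{q_{0z'm}\,q_{0++}}{q_{0z'+}}\qquad\text{for all }z,z',m.$$

Both sides are homogeneous of degree $k+1$, so these are identities between rational functions. For fixed $m$, call the common value $H$. Its denominator divides two coprime linear forms, so $H$ is a polynomial.

Since $d\ge2$, the form $q_{xz+}$ is proportional to neither $q_{xzm}$ nor $q_{x++}$. Hence $H$ is divisible by the $2d$ forms $q_{xzm}$ and by the two forms $q_{x++}$. As $k+1<2d+2$, we get $H=0$. All $F_v$ then vanish, a contradiction. This proves the claim.

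The mixtures of the family thus form a convex set with nonempty interior, and its boundary has volume zero. Any interior point $P$ is interior to the convex hull of finitely many single-stratum distributions. In these strata, multiply the risks of the exposed by $e^{\psi'-\psi}$. They now have effect $\psi'$, and their convex hull still contains $P$ when $\psi'$ is close to $\psi$.

Taking all strata with effect $\psi$ proves the statement about $\mathcal M$. For $\mathcal M^*$, take $\psi=0$, $q$ near uniform, and $\rho_{xzm}=b_m(1+\eta_{xzm})$ satisfying (2) with $|\eta_{xzm}|<\varepsilon$. Lemma 1 applies to the finitely many strata used, both before and after a small perturbation. ∎

**Proof of Theorem 1(c).** Fix $\psi$, a case cell $v=(x,z,m)$ and a control cell $v'$. Choose $v''=(1-x,z'',m)\neq v'$, which is possible since $d\ge2$. For positive $q$, set

$$\rho_v=\frac{e^{\psi x}}{q(z\mid x)},\qquad\rho_{v''}=\frac{e^{\psi(1-x)}}{q(z''\mid1-x)},$$

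and set all other risks to zero. This solves (2). It is a limit of positive solutions, obtained by adding small multiples of the solution equal to $e^\psi$ in exposed cells and $1$ in unexposed cells. It gives

$$\frac{p_{v''}}{p_v}=e^{\psi(1-2x)}\,\frac{q(1-x)\,q(m\mid1-x,z'')}{q(x)\,q(m\mid x,z)}.$$

Start with $q$ close to the point mass at $v'$, and let $q_{v''}\to0$, renormalising $q$. Then $p$ tends to the point mass at $v$. The convex set of distributions compatible with $\psi$ therefore has every point mass in its closure. Hence it contains the interior of the simplex. ∎

## Appendix 2: Upper bounds

Here $C$ denotes constants depending only on $\Gamma$. Fix a stratum and a case in $(x,z,0)$. Write $s=q_{xz0}$, $s'=q_{xz1}$ and $s''=q(1-x)$. By (3), $s'/s\le\Gamma$ and $p_{xz0}\le\Gamma s$.

**Bias.** Since $T_L'(1)=L^2$, we have $c_0=1$. The multinomial distribution gives

$$\begin{aligned}E\frac{B'B''(1-c_{B+1})}{k(B+1)}&=(k-1)s's''\sum_{i=0}^{k-2}\binom{k-2}{i}s^i(1-s)^{k-2-i}\,\frac{1-c_{i+1}}{i+1}\\&=\frac{s's''}{s}\{1-Q(s)\},\end{aligned}$$

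where

$$Q(s)=\sum_jc_j\binom{k-1}{j}s^j(1-s)^{k-1-j}=(1-s)^{k-1}\Phi(y),\qquad y=\frac{ks}{4L(1-s)}.$$

For $k=1$, both sides of the first display are zero.

We have $|T_L(w)|\le\max(1,2|w|)^L$ for real $w$. With Bernoulli's inequality, this gives $|T_L(1-2y)|\le(1+4y)^L\le(1+4Ly/k)^k$. Therefore

$$s|Q(s)|=\frac2{kL}\,\frac{|1-T_L(1-2y)|}{(1+4Ly/k)^k}\le\frac4{kL}.$$

Now average over the case's cell, and put $\beta=d/(kL)$. We obtain

$$|E(U_x\mid\text{stratum})-\lambda_x|\le4\Gamma^2\beta,\qquad\lambda_x=q(0)q(1)\sum_zq(z\mid x)\frac{p_{xz0}}{q_{xz0}}. \tag{5}$$

By (3), $\lambda_x\ge\Gamma^{-3}$. By (2), $\psi=\log(E\lambda_1/E\lambda_0)$.

Take $L=k$. Two populations with the same distribution of sets have the same $EU_x$. By (5), their effects differ by at most $16\Gamma^5d/k^2$. They also differ by at most $4\log\Gamma$. This proves Theorem 2(a).

**Variance.** The zeros of $\Phi$ are real and positive, so its coefficients alternate in sign. Hence $|\phi_j|\le\Phi(-1)\le T_L(3)\le6^L$. For $1\le j<L$ we have $\binom{k-1}{j}\ge\{(k-1)/j\}^j\ge(k/L)^j$. Thus $|c_j|\le6^L$, and with $J=B'/(B+1)$,

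$$|U_x|\le1+J+6^LJ\,\mathbf 1(B\le L-2).$$

For $i=1,2$ and $f\ge0$, shifting the multinomial indices gives

$$E\Big\{\frac{B'\cdots(B'-i+1)}{(B+1)\cdots(B+i)}f(B+i)\Big\}\le(s'/s)^iEf(B).$$

Also $J^2\le J+2B'(B'-1)/\{(B+1)(B+2)\}$. It follows that $EJ^2\le3\Gamma^2$ and

$$E\{J^2\mathbf 1(B\le L-2)\}\le3\Gamma^2P(B\le L)\le3\Gamma^2E\frac{L+1}{B+1}\le\frac{3\Gamma^2(L+1)}{ks}.$$

Multiply by $p_{xz0}\le\Gamma s$, sum over $z$, and average over strata. This yields

$$EU_x^2\le C(1+36^LL^2\beta)\le C(1+e^{5L}\beta).$$

For the $L$ of Theorem 2(b), $e^{5L}\le e^5\sqrt n$. So

$$\operatorname{var}\bar U_x\le C(n^{-1}+\beta n^{-1/2})\le C(n^{-1}+\beta^2).$$

Since $|\hat\psi-\psi|\le\Gamma^3\sum_x|\bar U_x-E\lambda_x|$, the bound (5) gives $E|\hat\psi-\psi|\le C(n^{-1/2}+\beta)$. Finally, $L\ge\ell/10$ and $|\hat\psi-\psi|\le4\log\Gamma$. This proves Theorem 2(b). ∎

## Appendix 3: Lower bounds

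We perturb the risks in a direction that changes the direct effect but is orthogonal to polynomials of low degree in the cell probabilities. As in [6], the cell probabilities move along a line on which the inverse mediator probability has a nearby pole. We then remove the strata in which the perturbation fails, without disturbing the orthogonality. Corrections with a similar purpose occur in lower bounds for polynomial threshold degree [17, 18]. Ours uses the following case of Theorem 7 of Carbery and Wright [19].

**Moment comparison.** *There is an absolute constant $C_0$ such that, under any log-concave probability distribution in any dimension, every polynomial $F$ of degree at most $r$ satisfies $(EF^2)^{1/2}\le C_0^{\,r}E|F|$.*

**Lemma 2.** *Let $L\ge1$ be an integer. Let $t=u^3$, where $u>0$ has the log-concave density proportional to $\exp(-u-u^3/L)$. Then*

$$Ee^{yt}\le e^{6y}\qquad(0\le y\le1/L). \tag{6}$$

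*Moreover, for an absolute constant $a\in(0,1]$, there is a function $h$ with*

$$|h|\le1,\qquad E\{h(t)t^j\}=0\quad(0\le j\le L),\qquad E\frac{h(t)}{1+t}\ge a.$$

*Proof.* By Jensen's inequality, the normalising integral $I=\int_0^\infty e^{-u}e^{-u^3/L}du$ lies in $[e^{-6/L},1]$. Since $Ee^{t/L}=1/I$, a second use of Jensen's inequality gives (6).

By the duality between $L^1$ and $L^\infty$, it remains to show that $E|(1+t)^{-1}-g(t)|\ge a$ for every polynomial $g$ of degree at most $L$. Put $f=1-(1+t)g$, so that $f(-1)=1$. Let $t^*=(L+1)^2$, and define the polynomial

$$\Psi(\zeta)=\zeta^{L+1}f\{t^*(2-\zeta-\zeta^{-1})/4\}.$$

Let $\sinh\xi=1/(L+1)$. Then $\Psi(e^{-2\xi})=e^{-2\xi(L+1)}\ge e^{-2}$.

At $\zeta=e^{i\varphi}$, the argument of $f$ is $t=t^*\sin^2(\varphi/2)$, and the Poisson kernel for the point $e^{-2\xi}$ equals $\sqrt{1+t^*}/(1+t)$. Subharmonicity of $\log|\Psi|$ therefore gives $\int\omega\log|f|\ge-2$, where

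$$\omega(t)=\frac{\sqrt{1+t^*}}{\pi(1+t)\sqrt{t(t^*-t)}}$$

is a probability density on $(0,t^*)$.

The density $\mu$ of $t$ is at least $\frac13t^{-2/3}\exp(-t^{1/3}-t/L)$. Hence, on $(0,t^*)$,

$$\frac{\mu(t)}{(1+t)\omega(t)}\ge\frac12(1-t/t^*)^{1/2}\exp(-2t^{1/3}-t/L).$$

Jensen's inequality with respect to $\omega$ now yields

$$\log E\frac{|f(t)|}{1+t}\ge-2-\log2-\int\Big\{2t^{1/3}+\frac tL+\frac12\big|\log(1-t/t^*)\big|\Big\}\omega(t)\,dt.$$

For the middle term, $\int t\omega\le\sqrt{1+t^*}\le3L$. For the other two, up to absolute constants, $\omega$ is at most $t^{-1/2}(1+t)^{-1}$ on $(0,t^*/2]$ and at most $(t^*)^{-1}(t^*-t)^{-1/2}$ on $[t^*/2,t^*)$. They contribute $O(1)$ on the first interval and $O\{(t^*)^{-1/6}\}$ on the second. The right side is thus bounded below uniformly in $L$. ∎

**Two populations.** Let $1\le L\le k$ and $d\ge KL$. Put $\nu=A(kL+d)$. The absolute constants $A\ge12$ and $K$ will be taken large. Let $t_1,\dots,t_{d-1}$ be independent copies of the variable in Lemma 2. From now on, $E$ and $P$ refer to these variables.

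Define cell masses

$$\tilde q_{1z0}=\tilde q_{0z1}=1+t_z,\qquad\tilde q_{1z1}=\tilde q_{0z0}=2+t_z\quad(z<d),\qquad\tilde q_{xdm}=\nu.$$

Each exposure level, and each mediator level, has total mass $S=2\nu+\sum_{z<d}(3+2t_z)$. The distribution $q=\tilde q/(2S)$ has $q(x)=1/2$ and $q(m\mid x,z)\ge1/3$.

Put $w_z=(3+2t_z)/(1+t_z)=2+(1+t_z)^{-1}$. Then $|h(t_z)w_z|\le3$ and $E\{h(t_z)w_z\}\ge a$. Define the event

$$G=\Big\{\sum_zt_z\le\nu,\quad\sum_zh(t_z)w_z\ge a(d-1)/2\Big\}.$$

By (6) with $y=1/L$, and by Hoeffding's inequality,

$$P(G^c)\le e^{-Ak}+e^{-a^2d/144}. \tag{7}$$

We shall choose functions $h_z$ of $(t_1,\dots,t_{d-1})$ that satisfy, on $G$,

$$|h_z|\le2,\qquad D:=\sum_zh_zw_z\ge a(d-1)/4. \tag{8}$$

Given these, put

$$\theta=1+\frac{\varepsilon ad}{80\nu},\qquad\kappa=\frac{D}{(\theta-1)S},$$

with $\varepsilon$ from Lemma 1. On $G$ we have $S\le5\nu$ and $D\ge ad/8$, so $\kappa\ge2/\varepsilon$.

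Let $\chi_{1z0}=h_z$ and $\chi_{0z1}=-h_z/\theta$ for $z<d$, and let $\chi_v=0$ elsewhere. For $j=0,1$, define risks

$$\rho^{(j)}_v=b_m(\kappa+j\chi_v/\tilde q_v),\qquad v=(x,z,m).$$

For $j=0$, (2) holds with $\psi=0$. For $j=1$,

$$R_1(0)=b_0(\kappa+D/S)=b_0\kappa\theta,\qquad R_0(0)=b_0\kappa,$$

$$R_1(1)=b_1\kappa,\qquad R_0(1)=b_1\{\kappa-D/(\theta S)\}=b_1\kappa/\theta.$$

So (2) holds exactly, at every point of $G$, with

$$\psi=\log\theta\ge c\min\{1,d/(kL)\}. \tag{9}$$

Population $j$ draws $(t_z)$ with density proportional to $\mathbf 1_GS^k\sum_v\tilde q_v\rho_v^{(j)}$ relative to the product distribution. Its distribution of matched sets is proportional to

$$\Lambda_j(v;v_1,\dots,v_k)=b_m\,E\Big\{\mathbf 1_G(\kappa\tilde q_v+j\chi_v)\prod_{i=1}^k\tilde q_{v_i}\Big\}. \tag{10}$$

Since $|\chi_v|/(\kappa\tilde q_v)\le\varepsilon$, Lemma 1 applies to every stratum. Both distributions therefore arise in $\mathcal M^*$, with effects $0$ and $\log\theta$.

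**Proof of Theorem 3(a).** Take $L=k$. A polynomial $F$ of degree at most $k$ in $(t_z)$ has degree at most $3k$ in the log-concave vector $(u_z)$. The Cauchy–Schwarz inequality and the moment comparison give

$$E(|F|\mathbf 1_{G^c})\le\tau E|F|,\qquad\tau=C_0^{3k}P(G^c)^{1/2}.$$

By (7) and $d\ge Kk$, we have $\tau\le a/24$ when $A$ and $K$ are large. In particular, $E(|F|\mathbf 1_{G^c})\le2\tau E(|F|\mathbf 1_G)$.

The map $F\mapsto E\{h(t_z)F\mathbf 1_{G^c}\}$ is thus a linear functional of norm at most $2\tau$ on a subspace of $L^1(G)$. By the Hahn–Banach theorem, it equals $E(e_zF\mathbf 1_G)$ for some function $e_z$ with $|e_z|\le2\tau$.

Put $h_z=h(t_z)+e_z$. Then $|h_z|\le2$ and $D\ge(a/2-6\tau)(d-1)$, so (8) holds. For every polynomial $F$ of degree at most $k$, independence and Lemma 2 give

$$E(h_zF\mathbf 1_G)=E\{h(t_z)F\}=0.$$

The product in (10) is such a polynomial. Hence $\Lambda_0=\Lambda_1$, and (9) gives the result. ∎

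**Proof of Theorem 3(b).** We use the two-point bound. If the full samples from two populations are within total variation distance $1/2$, every estimator has mean absolute error at least $|\psi-\psi'|/4$ in one of them.

For the term $n^{-1/2}$, take two single strata with uniform $q$ and with risks $b_m$ and $b_m(1+\varepsilon x/\sqrt n)$. Lemma 1 applies to both. The chi-squared divergence for one set is at most $\varepsilon^2/(4n)$, and it bounds the Kullback–Leibler divergence. By Pinsker's inequality the samples are within distance $1/2$, while the effects differ by $\log(1+\varepsilon/\sqrt n)$.

For the other term, part (a) suffices when $\ell=k$. Otherwise take $L=\ell=\lceil\log n\rceil$ and $h_z=h(t_z)$, which satisfies (8). Define

$$\delta_1=\frac{E(S^k\mathbf 1_{G^c})}{ES^k},\qquad\delta_2=\frac1{ES^k}E\Big\{S^k\binom{k}{L+1}\Big(\frac{3+2t_1}{S}\Big)^{L+1}\Big\}.$$

Fix $z<d$ and write $F=\prod_i\tilde q_{v_i}$. The sum of $F$ over all control configurations is $(2S)^k$. If at most $L$ controls have $Z=z$, then $F$ has degree at most $L$ in $t_z$. In that case $E\{h(t_z)F\}=0$, and so $|E\{h(t_z)F\mathbf 1_G\}|\le E(F\mathbf 1_{G^c})$. For the other configurations we use the bound $EF$, whose sum over them is at most $\delta_2E(2S)^k$ by a union bound. Consequently

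$$\|\Lambda_1-\Lambda_0\|_1\le(b_0+b_1)\,d\,(\delta_1+\delta_2)\,E(2S)^k.$$

Since $\kappa\ge4$ and $S\ge2\nu$,

$$\|\Lambda_0\|_1=(b_0+b_1)E\{\mathbf 1_G\kappa S(2S)^k\}\ge8\nu(b_0+b_1)(1-\delta_1)E(2S)^k.$$

The total variation distance between the normalised measures is at most $\|\Lambda_1-\Lambda_0\|_1/\|\Lambda_0\|_1$. It is therefore at most $\delta_1+\delta_2$ whenever $\delta_1\le1/2$.

To bound $\delta_1$, let $S_0$ be the value of $S$ when all $t_z=0$. Then $1\le S/S_0\le\exp(\sum_zt_z/\nu)$. Also $2k/\nu\le1/L$ and $kd/\nu\le\min(k,d)/A$. The Cauchy–Schwarz inequality, (6) and (7) give

$$\delta_1^2\le e^{12\min(k,d)/A}\big(e^{-Ak}+e^{-a^2d/144}\big)\le e^{-(A-1)k}+e^{-a^2d/288},$$

provided $12/A\le a^2/288$. As $k\ge L$ and $d\ge KL$, we get $\delta_1\le e^{-L}/4$ for large $A$ and $K$.

To bound $\delta_2$, let $S_-=S-2t_1$. It is independent of $t_1$, and $S_-^k\le S^k\le S_-^ke^{t_1/(2L)}$. Using $k/\nu\le1/(AL)$ and $y^{L+1}/(L+1)!\le e^y$, we have

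$$\binom{k}{L+1}\Big(\frac{3+2t_1}{S}\Big)^{L+1}\le\frac1{(L+1)!}\Big(\frac{2+t_1}{AL}\Big)^{L+1}\le\Big(\frac2A\Big)^{L+1}e^{(2+t_1)/(2L)}.$$

By (6), $\delta_2\le e^7(2/A)^{L+1}$, which is at most $e^{-L}/4$ for large $A$.

The two samples of $n$ sets are therefore within distance $ne^{-L}/2\le1/2$. The two-point bound and (9) complete the proof. ∎
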